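\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{Proportional winning chances in dynamic $n$-player lottery Blotto games with large donations to winners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Campaign money follows winners. We study dynamic $n$-player Blotto games with the lottery contest success function in which the winner of each battle receives a known donation, to be spent on later battles, and players maximize their probability of winning overall. With $m$ identical battles, plurality rule, total initial budget $W$ and donation $d\le W$, each player can guarantee a winning probability equal to her share of $W$, less at most $\exp(-md^2/(16W^2))$. A corresponding bound holds for heterogeneous prizes and donations. For two players with fixed unequal budget shares and many identical battles, the threshold is $d\asymp W/\sqrt m$: the largest winning probability that the poorer player can guarantee tends to her share if and only if $md^2/W^2\to\infty$, and to zero if and only if $md^2/W^2\to0$.
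\end{abstract}

\section{Introduction}

In many contests a victory pays for the next fight. An army takes supplies along with a town, a firm finances new projects from a successful one, and a candidate who carries a primary attracts contributions. In a standard Blotto game, by contrast, budgets are fixed before the first battle.

Anbarci, Cingiz, and Ismail (2023) study dynamic $n$-player Blotto games in which players maximize their expected total prize, and they find an equilibrium in which spending is proportional to the prizes. The July 2022 version of their paper allows exogenous budget shocks, with a donor who steps in during the primaries as its example. It closes by asking how proportionality could be restored when candidates care only about being nominated. In this paper we join these two themes. Suppose that the donor gives to whoever has just won, and that only the nomination matters. What is an initial budget then worth?

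In our model, $n$ players with total budget $W$ fight $m$ battles in a fixed order. Each battle is won with probability proportional to spending. The winner of battle $t$ obtains a prize $x_t$, such as a number of delegates, and a donation $d_t$, which is added to her budget. The player with the largest total prize is nominated, although our first theorem covers other rules too.

Without donations, a long contest magnifies any difference in budgets. Two players who compete for a majority of identical battles split their budgets evenly (Klumpp, Konrad, and Solomon, 2019), so a player with 51\% of the money wins with probability tending to one. One might expect donations to winners to entrench this advantage, because the richer player is the more likely to collect them.

We find that sufficiently large donations have the opposite effect: 51\% of the money buys about a 51\% chance. For identical battles, the relevant quantity is
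\[
\lambda=md^2/W^2 .
\]
If $d\le W$, a player with budget share $s$ who always spends the fraction $d/W$ of her current budget is nominated with probability at least
\[
s-\sqrt s\,e^{-\lambda/16},
\]
whatever her rivals do. The shares add up to one. For large $\lambda$, these strategies therefore form an approximate equilibrium, and every equilibrium has nearly proportional winning chances. Theorem~\ref{thm:large} proves this for any number of players, with a bound that allows heterogeneous prizes and donations.

Theorem~\ref{thm:small} treats small donations. If $m\to\infty$ and $\lambda\to0$, a player with a fixed budget share above one half can still win with probability tending to one, even when the donations together far exceed the initial budgets. Theorem~\ref{thm:threshold} shows that, for two unequal players and many identical battles, neither conclusion survives when $\lambda$ has a positive finite limit. The transition thus takes place at donations of order $W/\sqrt m$.

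Our results on the nomination are guarantees, so they restrict all exact and approximate Nash equilibria, including the subgame perfect ones. We do not prove that an exact equilibrium always exists.

\section{Relevant Literature}

Proportional spending by players who maximize expected prizes goes back to Friedman (1958). The model closest to ours is that of Nowik and Nowik (2017), in which the winner of each battle \emph{pays} a fee and players maximize expected prizes. For sufficiently large budgets, they find a unique equilibrium in which each player guarantees her budget share of the prizes. The benchmark in our Section~\ref{sec:prizes} is their strategy with the sign of the fee reversed and with spending capped at the budget. We include it as a tool. Our contribution concerns the probability of winning overall, which they do not study.

That objective is harder to analyze. Klumpp, Konrad, and Solomon (2019) solve the sequential game with two players, identical battles and fixed budgets. Lake (1979) and Duffy and Matros (2015) study the static game with weighted battles. Kuang, Lu, and Zhu (2026) prove existence and uniqueness of equilibrium in the static two-player game with equal weights and a class of heterogeneous technologies, and they show that pure equilibria can fail to exist with unequal weights. In none of these Blotto games does a victory add to the budget.

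The feedback from primary results to resources is central to Aldrich's (1980) model of nomination campaigns. Konrad (2018) studies the carryover of resources in a two-player best-of-three contest. Acharya, Grillo, Sugaya, and Turkel (2019) let the budgets of two candidates respond to their popularity before an election. In Klumpp and Polborn (2006), momentum arises from incentives to exert costly effort. To our knowledge, neither the proportional winning chances nor the threshold $W/\sqrt m$ has appeared in this literature.

Our method draws on martingale arguments from other fields. Drokin and Zhitlukhin (2020), extending Amir, Evstigneev, and Schenk-Hopp\'e (2013), construct an investment strategy under which the logarithm of one's share of market wealth is a submartingale against all rivals. Chances proportional to initial fortunes are familiar from gambler's ruin and from red-and-black games (e.g., Pontiggia, 2005). When all our players follow the strategy of Theorem~\ref{thm:large}, their shares evolve as in the linear learning model of Bush and Mosteller (1955). The additional difficulty here is that rivals influence the total amount of money. By hoarding, they can make later donations insignificant. A player must therefore protect her expected share and also force the contest toward a decision, and Lemma~\ref{lem:sweep} achieves both.

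\section{Model}

There are $n\ge2$ players and $m$ battles, fought in the order $t=1,\dots,m$. Player $i$ has initial budget $W_i>0$. Let $W=\sum_iW_i$, and call $s_i=W_i/W$ her \emph{share}. Battle $t$ carries a \emph{prize} $x_t>0$ and a \emph{donation} $d_t\ge0$. These data are common knowledge. Put $X_t=x_t+\dots+x_m$ and $X=X_1$. The battles are \emph{identical} if $x_t=1$ and $d_t=d$ for all $t$.

Let $B_i^t$ be player $i$'s budget before battle $t$, with $B_i^1=W_i$. The players simultaneously choose allocations $w_i^t\in[0,B_i^t]$. Write
\[
S_t=\sum_iB_i^t,\qquad T_t=\sum_iw_i^t .
\]
Player $i$ wins the battle with probability
\begin{equation}
p_i^t=\begin{cases}w_i^t/T_t&\text{if }T_t>0,\\ 1/n&\text{if }T_t=0.\end{cases}
\end{equation}
Let $I_i^t$ equal one if she wins it and zero otherwise. Then
\begin{equation}
B_i^{t+1}=B_i^t-w_i^t+d_tI_i^t,\qquad S_{t+1}=S_t-T_t+d_t .
\end{equation}
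Note that $S_{t+1}$ does not depend on who wins battle $t$. Allocations and winners are revealed after each battle. Player $i$'s total prize is $Y_i=\sum_tx_tI_i^t$, and leftover money has no value. With no donations and payoffs $Y_i$, this is the dynamic Tullock contest of Anbarci et al.\ (2023).

A strategy assigns to each history, measurably, a distribution over feasible allocations. We write $\E_t$ for expectation conditional on the history before battle $t$ \emph{and} on all allocations in battle $t$, so that only the winner of that battle remains random.

\medskip
\noindent\textbf{Guarantees and equilibrium:} A strategy \emph{guarantees} $v$ if it yields an expected payoff of at least $v$ against all strategies of the other players. A strategy profile is an \emph{$\varepsilon$-equilibrium} if no player can gain more than $\varepsilon$ by deviating. The case $\varepsilon=0$ is Nash equilibrium, and a profile is subgame perfect if it induces a Nash equilibrium after every history.

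\section{Dynamic Blotto games with donations and expected prizes}
\label{sec:prizes}

In this section each player maximizes $\E Y_i$. For $S_t>0$, define
\begin{equation}
q_t=\min\Big\{1,\ \frac{x_t}{X_t}+\frac{d_t}{S_t}\Big\}.
\end{equation}
The next lemma adapts the computation of Nowik and Nowik (2017). For later use, it allows a player to put only a part $c$ of her budget to work.

\begin{lemma}[One battle]\label{lem:one}
Suppose that $0<c\le B_i^t$ and $w_i^t=q_tc$. Let $c'=c-w_i^t+d_tp_i^t$. If $t<m$, then $c'>0$, $S_{t+1}>0$, and
\begin{equation}\label{eq:one}
x_tp_i^t+X_{t+1}\frac{c'}{S_{t+1}}\ \ge\ X_t\frac{c}{S_t}.
\end{equation}
If $t=m$, the inequality holds with its second term omitted.
\end{lemma}

\begin{proof}
Write $r=c/S_t$ and $p=p_i^t$. If $t=m$, then $q_t=1$ and $p=c/T_t\ge r$. Let $t<m$. If $d_t>0$, then $c'\ge d_tp>0$ and $S_{t+1}\ge d_t$. If $d_t=0$, then $q_t<1$ and $S_{t+1}\ge c'=(1-q_t)c>0$.

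Put $T^\circ=d_t+x_tS_t/X_t$. Since $w_i^t=pT_t$, we have $c'-rS_{t+1}=(p-r)(d_t-T_t)$. Hence the left side of (\ref{eq:one}) minus the right side equals
\[
(p-r)\Big(x_t+X_{t+1}\frac{d_t-T_t}{S_{t+1}}\Big)
=\frac{rX_t\,\big(\min\{S_t,T^\circ\}-T_t\big)\,(T^\circ-T_t)}{T_tS_{t+1}} .
\]
If $T^\circ\le S_t$, the last two factors of the numerator coincide. Otherwise both are nonnegative, because $T_t\le S_t$.
\end{proof}

\begin{proposition}[Benchmark: expected prizes]\label{prop:prizes}
When players maximize expected prizes, the profile $w_i^t=q_tB_i^t$, with zero spending if $S_t=0$, is a subgame perfect equilibrium. Player $i$'s strategy guarantees $s_iX$.
\end{proposition}

\begin{proof}
Let $r_i^t=B_i^t/S_t$, or $1/n$ if $S_t=0$, and put $X_{m+1}=0$. If player $i$ follows her strategy, then $\sum_{u<t}x_uI_i^u+X_tr_i^t$ is a submartingale. When $B_i^t>0$, this is Lemma~\ref{lem:one} with $c=B_i^t$ and $c'=\E_tB_i^{t+1}$. It is immediate when $B_i^t=0<S_t$, and it follows from symmetry when $S_t=0$. After any history, each player thus guarantees $X_tr_i^t$ from the remaining battles. These guarantees add up to $X_t$, so nobody can gain by deviating.
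\end{proof}

Donations therefore leave expected prizes unchanged. We now show that they can transform the chances of winning overall.

\section{Dynamic Blotto games with donations and a nomination}
\label{sec:nomination}

\noindent\textbf{Changes in the model:} A \emph{nomination rule} assigns to each sequence of battle winners a probability distribution over the players. Each player now maximizes her probability of being nominated. Under \emph{plurality rule}, the player with the largest $Y_i$ is nominated, with ties broken uniformly.

\medskip
\noindent\textbf{Reinvestment strategies:} Fix a \emph{reference level} $M>0$. Define
\begin{equation}\label{eq:theta}
M_1=M,\qquad M_{t+1}=\max\{M_t,d_t\},\qquad \theta_t=d_t/M_{t+1}\in[0,1].
\end{equation}
The \emph{reinvestment strategy at level $M$} is $w_i^t=\theta_tB_i^t$. If no donation exceeds $M$, then simply $\theta_t=d_t/M$. The strategy uses neither the prizes nor the rivals' current budgets.

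The following lemma is the main step of the paper. Its bound does not depend on the number of battles.

\begin{lemma}[Winning almost every battle]\label{lem:sweep}
Let player $i$ use the reinvestment strategy at level $M$, and put
\[
N=\sum_{t=1}^m\theta_t^2(1-I_i^t),\qquad \varphi=\frac{W_i}{M}\,e^{1-W/M}.
\]
For every $K>0$ and all strategies of the other players,
\[
\P(N<K)\ \ge\ \varphi-\sqrt\varphi\,e^{-K/8}.
\]
\end{lemma}

\begin{proof}
Define
\[
\Phi_t=\frac{B_i^t}{M_t}\,e^{1-S_t/M_t}.
\]
Then $\Phi_1=\varphi$. Also $0\le\Phi_t\le1$, because $B_i^t\le S_t$ and $ye^{1-y}\le1$. We will use the inequality
\begin{equation}\label{eq:amgm}
e^{\theta(u-1)}\Big(1-\theta+\frac\theta u\Big)\ \ge\ u^\theta u^{-\theta}=1
\qquad(u>0,\ 0\le\theta\le1),
\end{equation}
which follows from $e^{u-1}\ge u$ and the weighted AM--GM inequality.

Fix a battle $t$ with $\Phi_t>0$ and the allocations in it. Write $d,\theta,S,T$ for $d_t,\theta_t,S_t,T_t$, and let $R=\Phi_{t+1}/\Phi_t$ and $J=1-I_i^t$. We claim that
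\begin{equation}\label{eq:claim}
\E_tR\ge1\qquad\text{and}\qquad \E_tR\ \ge\ \E_t\big[\sqrt R\,e^{\theta^2J/8}\big].
\end{equation}

\emph{Case 1: $d=0$.} Here $\theta=0$ and $R=e^{T/M_t}\ge1$, so both inequalities hold.

\emph{Case 2: $d\ge M_t$.} Here $\theta=1$, $M_{t+1}=d$, and $\Phi_{t+1}=I_i^te^{-(S-T)/d}$. The player wins with probability $B_i^t/T$. Since $S-T\ge0$ and $d\ge M_t$,
\[
\E_tR=\frac{M_t}{T}\exp\Big(\frac S{M_t}-\frac{S-T}{d}-1\Big)\ \ge\ \frac{M_t}{T}\,e^{T/M_t-1}\ \ge\ 1 .
\]
As $R=0$ when $J=1$, we also have $\E_t[\sqrt R\,e^{\theta^2J/8}]=\E_t\sqrt R\le\sqrt{\E_tR}\le\E_tR$.

\emph{Case 3: $0<d<M_t$.} Here $M_{t+1}=M_t$, $0<\theta<1$, and $T>0$. Put $u=T/d$ and $A=e^{(T-d)/M_t}=e^{\theta(u-1)}$. The player's expected donation is $\theta B_i^t/u$. Therefore the mean $\rho=\E_tR$ and the value $R_0$ of $R$ after a defeat are
\[
\rho=A\Big(1-\theta+\frac\theta u\Big),\qquad R_0=A(1-\theta).
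\]
By (\ref{eq:amgm}), $\rho\ge1$. Next, AM--GM with weights $1-\theta/2$ and $\theta/2$ gives
\[
1-\theta+\frac{\theta}{2u}\ \ge\ \Big(\frac{1-\theta}{1-\theta/2}\Big)^{1-\theta/2}u^{-\theta/2}.
\]
Together with $\sqrt A\ge u^{\theta/2}$, this yields
\begin{equation}\label{eq:gap}
\frac{\rho+R_0}{2\sqrt{R_0}}
=\frac{\sqrt A}{\sqrt{1-\theta}}\Big(1-\theta+\frac\theta{2u}\Big)
\ \ge\ \frac{(1-\theta)^{(1-\theta)/2}}{(1-\theta/2)^{1-\theta/2}}
\ \ge\ e^{\theta^2/8}.
\end{equation}
For the last step, let $h(y)=(1-y)\ln(1-y)$. The logarithm of the last fraction is $\frac12h(0)+\frac12h(\theta)-h(\theta/2)$, which is at least $\theta^2/8$ because $h''\ge1$ on $[0,1)$.

Let $\bar p=1-p_i^t$. Using the identity $2(R-\sqrt R)=(R-1)+(\sqrt R-1)^2$, then $\rho\ge1$, and then (\ref{eq:gap}), we obtain
\begin{align*}
2\,\E_t[R-\sqrt R]&\ \ge\ \rho-1+\bar p\,(\sqrt{R_0}-1)^2\\
&\ \ge\ \bar p\,(\rho+R_0-2\sqrt{R_0})\\
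&\ \ge\ 2\bar p\sqrt{R_0}\,(e^{\theta^2/8}-1).
\end{align*}
This is the second inequality in (\ref{eq:claim}), so the claim holds in all cases.

Now let $N_t=\sum_{j<t}\theta_j^2(1-I_i^j)$ and
\[
F_t=\max\big\{0,\ \Phi_t-\sqrt{\Phi_t}\,e^{(N_t-K)/8}\big\}.
\]
We show that $\E_tF_{t+1}\ge F_t$. This is clear if $F_t=0$. Otherwise $\Phi_t>0$, and $z=e^{(N_t-K)/8}/\sqrt{\Phi_t}$ lies in $(0,1)$. By (\ref{eq:claim}),
\[
\E_tF_{t+1}\ \ge\ \Phi_t\,\E_t\big[R-z\sqrt R\,e^{\theta^2J/8}\big]\ \ge\ \Phi_t(1-z)\,\E_tR\ \ge\ F_t .
\]
Finally, $F_{m+1}\le1$ always, and $F_{m+1}=0$ when $N\ge K$ because $\Phi_{m+1}\le\sqrt{\Phi_{m+1}}$. Hence $\P(N<K)\ge\E F_{m+1}\ge F_1\ge\varphi-\sqrt\varphi\,e^{-K/8}$.
\end{proof}

The proof conditions on the rivals' allocations. The lemma therefore remains true if they collude, pool their budgets, or see player $i$'s allocation before choosing their own.

Take $M=W$ in (\ref{eq:theta}). We say that a nomination rule \emph{tolerates} $K$ if a player is nominated with certainty whenever the set $L$ of battles she loses satisfies $\sum_{t\in L}\theta_t^2<K$. Any rule that nominates a player who holds more than half of the prizes, and in particular plurality rule, tolerates
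\begin{equation}\label{eq:K}
K=\min\Big\{\sum_{t\in L}\theta_t^2\ :\ \sum_{t\in L}x_t\ge X/2\Big\}.
\end{equation}
For identical battles, this number is at least $\frac12\min\{m,\lambda\}$, where $\lambda=md^2/W^2$. We can now state our first main result.

\begin{theorem}[Proportional winning chances: large donations]\label{thm:large}
Consider any number of players, any budgets, prizes and donations, and a nomination rule that tolerates $K>0$.
\begin{itemize}
\item[(i)] The reinvestment strategy at level $W$ guarantees player $i$ a nomination probability of $s_i-\sqrt{s_i}\,e^{-K/8}$.
\item[(ii)] These strategies form a $\sqrt n\,e^{-K/8}$-equilibrium.
\item[(iii)] In every $\varepsilon$-equilibrium, pure or mixed, player $i$'s nomination probability $v_i$ satisfies
\[
|v_i-s_i|\ \le\ \sqrt n\,e^{-K/8}+(n-1)\varepsilon .
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $M=W$ we have $\varphi=s_i$, so (i) follows from Lemma~\ref{lem:sweep}. Nomination probabilities add up to one. If all players other than $i$ use their reinvestment strategies, player $i$ can therefore obtain at most $s_i+e^{-K/8}\sum_{j\ne i}\sqrt{s_j}$. Her gain from deviating is at most $e^{-K/8}\sum_j\sqrt{s_j}\le\sqrt n\,e^{-K/8}$, which proves (ii). In an $\varepsilon$-equilibrium, (i) gives $v_j\ge s_j-\sqrt{s_j}\,e^{-K/8}-\varepsilon$ for every $j$. Taking $j=i$ gives the lower bound in (iii), and summing over $j\ne i$ gives the upper bound.
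\end{proof}

When donations are small, a player can instead insure herself against them. She sets aside a reserve and plays as if she received her expected donation after every battle.

\begin{theorem}[Secure prize shares: small donations]\label{thm:small}
Let $0<\eta<s_i/2$. Player $i$ has a pure strategy under which, for all strategies of the others,
\[
\P\big(Y_i\le(s_i-2\eta)X\big)\ \le\
\exp\Big(-\frac{2\eta^2W^2}{\sum_td_t^2}\Big)+\exp\Big(-\frac{2\eta^2X^2}{\sum_tx_t^2}\Big).
\]
The first term is read as zero if there are no donations.
\end{theorem}

\begin{proof}
We use the maximal form of Hoeffding's (1963) inequality for martingales. If each martingale difference $\xi_t$ lies, given the past, in an interval of constant length $\ell_t$, then for $y>0$,
\[
\P\Big(\min_k\sum_{t\le k}\xi_t\le-y\Big)\le\exp\Big(-2y^2\Big/\sum_t\ell_t^2\Big).
\]

Player $i$ keeps an account with $c_1=(s_i-\eta)W$. As long as $c_t\le B_i^t$, she spends $w_i^t=q_tc_t$ and sets $c_{t+1}=c_t-w_i^t+d_tp_i^t$. She can compute $p_i^t$ because allocations are revealed, and $c_t>0$ for $t\le m$ by Lemma~\ref{lem:one}. If $c_t>B_i^t$ ever occurs, she spends nothing from then on.

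Apply Hoeffding's inequality to $d_t(I_i^t-p_i^t)$ and to $x_t(I_i^t-p_i^t)$. Outside an event whose probability is at most the stated bound,
\[
\sum_{t\le k}d_t(I_i^t-p_i^t)>-\eta W\ \text{ for all }k,
\qquad Y_i>\sum_tx_tp_i^t-\eta X .
\]
While she follows the account, $B_i^t-c_t=\eta W+\sum_{u<t}d_u(I_i^u-p_i^u)$. The first inequality therefore ensures that she never abandons it. Summing Lemma~\ref{lem:one} over all battles gives $\sum_tx_tp_i^t\ge Xc_1/W=(s_i-\eta)X$. The second inequality now gives $Y_i>(s_i-2\eta)X$.
\end{proof}

In particular, let $s_i>1/2$ be fixed and take $\eta=(2s_i-1)/4$. If $\sum_td_t^2/W^2\to0$ and $\sum_tx_t^2/X^2\to0$, then under plurality rule player $i$ can guarantee a nomination probability that tends to one.

\section{The threshold in two-player games with identical battles}

In this section there are two players, the battles are identical, and plurality rule applies. The poorer player has a fixed share $s\in(0,1/2)$. Let $g_m$ be the supremum of the nomination probabilities that she can guarantee when there are $m$ battles, where the donation $d$ may depend on $m$. The game is constant-sum, so $g_m$ is her payoff in any Nash equilibrium.

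\begin{theorem}[Characterization of the threshold]\label{thm:threshold}
In this setting, let $m\to\infty$ and $\lambda_m=md^2/W^2$.
\begin{itemize}
\item[(i)] $g_m\to0$ if and only if $\lambda_m\to0$.
\item[(ii)] $g_m\to s$ if and only if $\lambda_m\to\infty$.
\item[(iii)] If $\lambda_m\to\lambda\in(0,\infty)$, then every limit point $g$ of $(g_m)$ satisfies
\begin{gather}
\frac s2\Big(\frac s4\Big)^{8/\lambda}\ \le\ g\ \le\ \exp\Big(-\frac{(1-2s)^2}{8\lambda}\Big),\label{eq:low}\\
\frac{\sin(2\pi s)}{2\pi}\,e^{-37\lambda}\ \le\ s-g\ \le\ \sqrt s\,e^{-\lambda/16}.\label{eq:high}
\end{gather}
\end{itemize}
\end{theorem}

\begin{proof}
Normalize $W=1$ and put $\delta=1-2s$. Theorem~\ref{thm:small}, applied to the richer player with $\eta=\delta/4$, gives
\[
g_m\le e^{-\delta^2/(8\lambda_m)}+e^{-\delta^2m/8}.
\]
Theorem~\ref{thm:large}(i), applied to each player, gives
\[
s-\sqrt s\,e^{-\min\{m,\lambda_m\}/16}\ \le\ g_m\ \le\ s+e^{-\min\{m,\lambda_m\}/16}.
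\]
These bounds prove the ``if'' parts of (i) and (ii) and the right-hand inequalities in (iii). The ``only if'' parts follow from the ``if'' parts and (iii), by passing to a subsequence along which $\lambda_m$ converges in $[0,\infty]$.

It remains to prove the two left-hand inequalities in (iii). Assume that $\lambda_m\to\lambda\in(0,\infty)$. Then $d\to0$, $md\to\infty$ and $md^3\to0$. We take $m$ large throughout.

\medskip
\emph{Step 1: the poorer player keeps a chance.} Put $\ell=\ln(4/s)\ge1$ and $\beta=\max\{1,8\ell/\lambda\}$. Let her use the reinvestment strategy at level $1/\beta$, so that $\theta_t=\beta d$. Apply Lemma~\ref{lem:sweep} with $K=m\beta^2d^2/2$. The event $N<K$ says that she loses fewer than half of the battles, so
\[
g\ \ge\ \varphi-\sqrt\varphi\,e^{-\beta^2\lambda/16},\qquad \varphi=s\beta e^{1-\beta}.
\]
Since $(\beta-1)(\ell-1)\ge0$, we have $\varphi\ge4e^{1-\beta-\ell}\ge4e^{-\beta\ell}$. Hence $e^{-\beta^2\lambda/16}\le e^{-\beta\ell/2}\le\sqrt\varphi/2$. It follows that $g\ge\varphi/2\ge(s/2)e^{-8\ell/\lambda}$, which completes (\ref{eq:low}).

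\medskip
\emph{Step 2: a reply for the richer player.} Fix any strategy of the poorer player. All error terms below are uniform in this strategy. Let $\Delta_t$ be the budget of the initially richer player minus that of her rival, so that $\Delta_1=\delta$. Let $\tau$ be the first $t\le m$ with $\Delta_t<3d$, and set $\tau=m+1$ if there is none. In each battle $t<\tau$ she spends
\[
w_t=d(1+\Delta_t)/2 .
\]
This is feasible, since $w_t\le2\Delta_t/3$. Moreover $\Delta_{t+1}\ge\Delta_t-w_t-d\ge0$.

If $\tau\le m$, she sets aside her surplus $\Delta_\tau\ge0$ for good. The remaining battles then form a game with equal budgets, in which her rival's strategy induces a continuation strategy. She plays an independent copy of that continuation strategy, with the names of the players exchanged. By symmetry, she wins at least half of the remaining battles with conditional probability at least $1/2$.

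\medskip
\emph{Step 3: the probability that $\tau=m+1$.} For $t\le\tau$, put $\Psi_t=\Delta_te^{1-S_t}\in[0,1]$. For $t<\tau$, her rival spends $T_t-w_t$, so
\begin{align*}
\E_t\Delta_{t+1}&=\Delta_t+(2w_t-T_t)\frac{d-T_t}{T_t}\\
&=\Delta_t\Big(1-d+\frac{d^2}{T_t}\Big)+\frac{(d-T_t)^2}{T_t}.
\end{align*}
By (\ref{eq:amgm}) with $\theta=d$ and $u=T_t/d$, the mean $\bar\Psi_t=\E_t\Psi_{t+1}$ satisfies $\bar\Psi_t\ge\Psi_t$. The two possible values of $\Psi_{t+1}$ differ by $2de^{1-S_{t+1}}\le2ed$, so its conditional variance is at most $e^2d^2$. Since $\pi^2e^2/2<37$ and $\sin(\pi\bar\Psi_t)\ge0$, Taylor's theorem around $\bar\Psi_t$ gives
\[
\E_t\sin(\pi\Psi_{t+1})\ \ge\ (1-37d^2)\sin(\pi\bar\Psi_t)-Cd^3
\]
for an absolute constant $C$. Define
\[
f_t(y)=y+(1-37d^2)^{m+1-t}\,\frac{\sin(\pi y)}{\pi},\qquad 0\le y\le1 .
\]
Each $f_t$ is nondecreasing and satisfies $f_t(y)\le\min\{1,2y\}$. For $t<\tau$,
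\[
\E_tf_{t+1}(\Psi_{t+1})\ \ge\ f_t(\bar\Psi_t)-Cd^3\ \ge\ f_t(\Psi_t)-Cd^3 .
\]
Thus $\E f_\tau(\Psi_\tau)\ge f_1(\delta)-Cmd^3$. If $\tau\le m$, then $f_\tau(\Psi_\tau)\le2\Psi_\tau\le6ed$. Consequently,
\begin{equation}\label{eq:survive}
\P(\tau=m+1)\ \ge\ \delta+e^{-37\lambda}\,\frac{\sin(\pi\delta)}{\pi}-o(1).
\end{equation}

\medskip
\emph{Step 4: she leads at time $\tau$.} Let $k=\lfloor4e/(\delta d)\rfloor+1$, which is at most $m$. Consider the martingale
\[
Z_t=\sum_{j<\min\{t,\tau\}}(\Psi_{j+1}-\bar\Psi_j),
\]
and let $G$ be the event that $Z_t>-\delta/2$ for all $t\le k$. Kolmogorov's maximal inequality gives $1-\P(G)\le4ke^2d^2/\delta^2=o(1)$.

On $G$, for every $t\le k$ we have $\Psi_{\min\{t,\tau\}}\ge\delta+Z_t>\delta/2$, and hence $\Delta_{\min\{t,\tau\}}>\delta/(2e)\ge3d$. It follows that $\tau>k$ and
\[
\sum_{t<\tau}\Delta_t\ \ge\ \frac{k\delta}{2e}\ >\ \frac2d .
\]
Let $V$ be the number of battles that she wins before $\tau$. She started with less than one unit of money and her budget is nonnegative, so $1+dV\ge\sum_{t<\tau}w_t$. On $G$ this gives
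\[
V\ \ge\ \frac{\tau-1}2+\frac12\sum_{t<\tau}\Delta_t-\frac1d\ >\ \frac{\tau-1}{2}.
\]
On $G$, she is therefore nominated with certainty if $\tau=m+1$. If $\tau\le m$, she is nominated with conditional probability at least $1/2$, by Step 2 and because $G$ is determined by play before $\tau$. By (\ref{eq:survive}), her nomination probability is at least
\[
\frac12+\frac12\,\P(\tau=m+1)-o(1)\ \ge\ 1-s+e^{-37\lambda}\,\frac{\sin(2\pi s)}{2\pi}-o(1).
\]
The poorer player's strategy was arbitrary, so this completes (\ref{eq:high}).
\end{proof}

The bounds also give the correct rates at both ends of the transition. For fixed $s$, the quantity $\ln(1/g)$ is of order $1/\lambda$ as $\lambda\to0$, and $\ln(1/(s-g))$ is of order $\lambda$ as $\lambda\to\infty$. In particular, the error in Theorem~\ref{thm:large}(i) cannot in general decay faster than exponentially in $K$, whatever strategy is used.

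\section{Discussion and concluding remarks}

We have studied dynamic lottery Blotto games in which money goes to the winner of each battle. Such donations do not affect the equilibrium payoffs of players who maximize expected prizes. For two players who seek a majority of many identical battles, they decide whether the richer player is nearly certain to win or holds only a proportional chance. What matters is the sum of their squares. Donations of $Wm^{-3/4}$ per battle eventually supply almost all of the money in the contest, yet the richer player still wins with probability tending to one. Donations of $Wm^{-1/4}$ are each negligible relative to the initial budgets, yet they make winning chances proportional in the limit.

Anbarci et al.\ (2023) suggest rewarding candidates for delegates after the primaries, so that they come to maximize expected delegates and spend proportionally. Our results point to another instrument, which leaves the candidates' objective unchanged: paying for delegates during the primaries. Suppose that $d_t=\kappa x_t\le W$ for all $t$. When everyone uses the reinvestment strategy at level $W$, the total budget stays at $W$, and total spending on battle $t$ is exactly $\kappa x_t$. If the number $K$ in (\ref{eq:K}) is large, this profile is an approximate equilibrium under plurality rule. Spending is then proportional to prizes, and chances are nearly proportional to budgets. The price is a lopsided race. With identical battles and $d\le W$, Lemma~\ref{lem:sweep} shows that with high probability the nominee loses only $O(W^2/d^2)$ battles under this profile, for fixed $n$ and however long the contest is.

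Several questions remain open. We have not shown that $g_m$ converges when $\lambda_m$ has a positive finite limit, and we have not optimized the constants in the exponents. With small donations and three or more players, Theorem~\ref{thm:small} need not determine the nominee when nobody holds more than half of the money. Finally, our proofs rely on the lottery contest success function, and we do not know what a budget is worth under other Tullock exponents.

\begin{thebibliography}{99}

\bibitem{acharya} Acharya, A., E. Grillo, T. Sugaya, and E. Turkel (2019). Dynamic campaign spending. Working paper.

\bibitem{aldrich} Aldrich, J. H. (1980). A dynamic model of presidential nomination campaigns. \emph{American Political Science Review} 74, 651--669.

\bibitem{amir} Amir, R., I. V. Evstigneev, and K. R. Schenk-Hopp\'e (2013). Asset market games of survival: a synthesis of evolutionary and dynamic games. \emph{Annals of Finance} 9, 121--144.

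\bibitem{anbarci} Anbarci, N., K. Cingiz, and M. S. Ismail (2023). Proportional resource allocation in dynamic $n$-player Blotto games. \emph{Mathematical Social Sciences} 125, 94--100. We refer to the July 2022 version, arXiv:2010.05087.

\bibitem{bush} Bush, R. R. and F. Mosteller (1955). \emph{Stochastic Models for Learning}. Wiley.

\bibitem{drokin} Drokin, Y. and M. Zhitlukhin (2020). Relative growth optimal strategies in an asset market game. \emph{Annals of Finance} 16. arXiv:1908.01171.

\bibitem{duffy} Duffy, J. and A. Matros (2015). Stochastic asymmetric Blotto games: some new results. \emph{Economics Letters} 134, 4--8.

\bibitem{friedman} Friedman, L. (1958). Game-theory models in the allocation of advertising expenditures. \emph{Operations Research} 6, 699--709.

\bibitem{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

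\bibitem{kks} Klumpp, T., K. A. Konrad, and A. Solomon (2019). The dynamics of majoritarian Blotto games. \emph{Games and Economic Behavior} 117, 402--419.

\bibitem{kp} Klumpp, T. and M. K. Polborn (2006). Primaries and the New Hampshire effect. \emph{Journal of Public Economics} 90, 1073--1114.

\bibitem{konrad} Konrad, K. A. (2018). Budget and effort choice in sequential Colonel Blotto campaigns. \emph{CESifo Economic Studies} 64, 555--576.

\bibitem{kuang} Kuang, Z., J. Lu, and Y. Zhu (2026). Strategic prize allocation in team contests with pairwise battles: equilibrium and optimal design. arXiv:2605.25349.

\bibitem{lake} Lake, M. (1979). A new campaign resource allocation model. In \emph{Applied Game Theory}, 118--132. Physica-Verlag.

\bibitem{nowik} Nowik, I. and T. Nowik (2017). Blotto games with costly winnings. \emph{Contributions to Game Theory and Management} 10, 226--232. arXiv:1510.05841.

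\bibitem{pontiggia} Pontiggia, L. (2005). Two-person red-and-black with bet-dependent win probabilities. \emph{Advances in Applied Probability} 37, 75--89.

\end{thebibliography}

\end{document}
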